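# SEMIPARAMETRIC ESTIMATION WHEN A SINGLE-INDEX VARIANCE FUNCTION NEARLY VANISHES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study regression with normal errors in which the mean and the variance depend on two non-parallel indices. The variance has a quadratic minimum $\nu^2$ on an unknown hyperplane, with $0\le\nu\le n^{-2/5}$ given. On a ball that the hyperplane crosses, the design density is positive and Lipschitz, and the mean link has positive slope and known Hölder smoothness $s\ge1$. We show that the minimax rate for the variance index is $\{(\nu+n^{-s/(s+1)})/n\}^{1/2}$, against $\{(\nu+n^{-1})/n\}^{1/2}$ when the mean is known. The known-mean rate is therefore attainable exactly when $\nu$ is at least of order $n^{-s/(s+1)}$, and at $\nu=0$ it is lost for every finite $s$. For $\nu\le n^{-1/2}$, the nonparametric mean function can itself be estimated at the root-$n$ rate on a region of fixed size.

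*Key words and phrases:* Adaptive property, conditional variance, minimax rate, nonregular estimation, single-index model.

## 1. Introduction

A conditional variance is usually estimated from residuals, so its accuracy may depend on how well the mean can be estimated. For a univariate predictor this dependence was studied by Hall and Carroll (1989), Fan and Yao (1998), Wang et al. (2008), and Shen et al. (2020). A common conclusion is that modest smoothness of the mean suffices to recover the accuracy available when the mean is known. This is called the adaptive property.

For a response $Y$ and a predictor $\mathbf x\in\mathbb R^p$, Zhu, Dong, and Li (2013) considered the model $E(Y\mid\mathbf x)=\ell(\boldsymbol\alpha_0^{\rm T}\mathbf x)$, ${\rm var}(Y\mid\mathbf x)=\sigma^2(\boldsymbol\beta_0^{\rm T}\mathbf x)$, with both links unknown. They obtained a root-$n$ estimator of $\boldsymbol\beta_0$ whose limit distribution is unaffected by estimating the mean. Related index models for the variance are treated by Zhu and Zhu (2009), Luo, Li, and Yin (2014), Lian, Liang, and Carroll (2015), Ma and Zhu (2019), and Na and Kolar (2021). The rates in these papers are root-$n$ or slower.

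The theory of Zhu, Dong, and Li (2013) requires the variance to stay away from zero. Their simulations, however, use the variance $0.25(\boldsymbol\beta_0^{\rm T}\mathbf x+2)^2$, which vanishes on a hyperplane that cuts across the level sets of the mean. How small can the variance be before ignorance of the mean costs accuracy? We answer this for the model

$$
Y=\ell(\boldsymbol\alpha_0^{\rm T}\mathbf x)+\sigma(\boldsymbol\beta_0^{\rm T}\mathbf x)\epsilon,\qquad 
\sigma^2(\boldsymbol\beta_0^{\rm T}\mathbf x)=\nu^2+\tau^2(\boldsymbol\beta_0^{\rm T}\mathbf x-\mu_0). \tag{1.1}
$$

Here $\epsilon$ is standard normal and independent of $\mathbf x$, the function $\tau$ is unknown with a single simple zero at the origin, and $\nu=\nu_n\in[0,n^{-2/5}]$. The two indices are not parallel. On a ball that meets the hyperplane, $\ell$ has positive slope and smoothness $s\ge1$, and $\mathbf x$ has a positive Lipschitz density.

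We find that the unknown mean acts like an additional noise of size
$$r_n=n^{-s/(s+1)}.$$
At $\nu=0$, the minimax rate for $\boldsymbol\beta_0$ is $n^{-1}$ if the mean is known and $n^{-(2s+1)/(2s+2)}$ if it is not. Both are faster than root-$n$, and they differ by a power of $n$ for every finite $s$. The same geometry helps in estimating the mean. For $\nu\le n^{-1/2}$, its usual rate $n^{-s/(2s+1)}$ improves to $n^{-1/2}$ on a fixed region, over most of which the noise is of order one.

The closest earlier work that we know of is Baby et al. (2023). They treat the parametric case of (1.1) with linear $\ell$ and $\tau$, normal predictors, and $\nu=\mu_0=0$. The idea of using the observations near the hyperplane to improve the mean and variance estimates in turn appears there. They determine the minimax squared error $n^{-1}+(p/n)^2$ for the regression coefficient, up to logarithms. For fixed $p$, their bounds for the mean and variance coefficient vectors are no faster than root-$n$. In a nonparametric setting, Efromovich (2013) showed that a regular scale function depending on an auxiliary predictor affects the optimal constant for the mean, but not the rate.

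Section 2 describes the procedure and states the results. Section 3 applies them to the simulation model mentioned above, and Section 4 discusses their limits. Conditions and proofs are in the Appendix.

## 2. An Estimation Procedure and Its Theoretical Properties

### 2.1. A localized estimating equation

Write $m(\mathbf x)=\ell(\boldsymbol\alpha_0^{\rm T}\mathbf x)$, and let $\mathbb B$ be the unit ball. Hyperplanes are indexed by $\boldsymbol\eta=(\mathbf b,\mu)$ in $\mathcal E=\{\|\mathbf b\|=1,\ |\mu|\le1/2\}$. Put $t_{\boldsymbol\eta}(\mathbf x)=\mathbf b^{\rm T}\mathbf x-\mu$, $\boldsymbol\eta_0=(\boldsymbol\beta_0,\mu_0)$, and $t_0=t_{\boldsymbol\eta_0}$.

To motivate the procedure, take $\nu=0$. The slab $|t_0|\le w$ contains about $nw$ observations, each with noise $O(w)$. Since the indices are not parallel, their values of $\boldsymbol\alpha_0^{\rm T}\mathbf x$ spread over an interval of fixed length. Interpolation then recovers $\ell$ to within $w+(nw)^{-s}$, and the two terms balance at $w=r_n$.

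At this width the error in the fitted mean is as large as the noise, so squared residuals are badly biased. The bias is nearly constant, however, along lines that cross the slab within a level set of the mean. Let $t$ be the signed distance to a preliminary hyperplane. Let $\mathbf v$ consist of the constant 1 and $p-1$ coordinates that do not change along such lines. With $T=t/w$, the vector
$$\mathbf Z=(T\mathbf v^{\rm T},\ T^2-1/3)^{\rm T}$$
integrates to zero over $-1\le T\le 1$. We solve

$$
\sum_i(\widehat\varepsilon_i^{\,2}/w^2-\mathbf Z_i^{\rm T}\boldsymbol\psi)\,\mathbf Z_i=\mathbf 0 \tag{2.1}
$$

over observations in the slab, where the $\widehat\varepsilon_i$ are residuals. This fits a parabola across the slab, and its vertex locates the hyperplane. Centering the instrument to remove a misspecified term is the device of Zhu, Dong, and Li (2013). Here it removes the squared error of the fitted mean.

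### 2.2. Asymptotic properties

Let $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,Y)$. For a constant $A\ge1$, put
$$w=A(\nu+r_n),\quad k=\lceil n^{1/(s+1)}\rceil,\quad q=\lceil s\rceil,\quad \kappa=n^{-3/10}.$$
The constants $L$ and $\gamma$ are those of Appendix A. Split the sample into four nearly equal parts. Step $j$ uses part $j$, except that Step 5 reuses part 4. Ties are broken by a fixed rule, and an undefined output is given an arbitrary value.

1. Let $\mathcal F$ consist of the functions $g(\mathbf a^{\rm T}\mathbf x)$ on $\mathbb B$ with $\|\mathbf a\|=1$, $|g|\le L$, and all difference quotients of $g$ in $[1/L,L]$. Using the observations in $\mathbb B$, fit by least squares over a minimal $n^{-1/3}$-net of $\mathcal F$ in the supremum norm. Call the fitted direction $\boldsymbol\alpha^{(0)}$.

2. Take $n^{-2}$-nets of polynomial size in $\mathcal E$ and in the unit sphere. Let $\mathcal G$ be the piecewise polynomials of degree less than $q$ on $k$ equal subintervals of $[-1,1]$. Minimize the average of $\{Y_i-g(\mathbf a^{\rm T}\mathbf x_i)\}^2$ over the observations in $S_{\boldsymbol\eta}=\{\mathbf x\in\mathbb B:|t_{\boldsymbol\eta}(\mathbf x)|\le w\}$. The minimum is over $g\in\mathcal G$ and net points $\boldsymbol\eta,\mathbf a$ with $\|\mathbf a-\boldsymbol\alpha^{(0)}\|\le\kappa$. Call the minimizers $\widetilde g$, $\widetilde{\boldsymbol\eta}=(\widetilde{\boldsymbol\beta},\widetilde\mu)$, and $\widetilde{\boldsymbol\alpha}$.

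3. Define $t=t_{\widetilde{\boldsymbol\eta}}(\mathbf x)$ and $u=\widetilde{\boldsymbol\alpha}^{\rm T}(\mathbf x-\widetilde\mu\widetilde{\boldsymbol\beta})$. Let $\mathbf z\in\mathbb R^{p-2}$ be orthonormal coordinates perpendicular to $\widetilde{\boldsymbol\alpha}$ and $\widetilde{\boldsymbol\beta}$. Put $I=[-\gamma/8,\gamma/8]$ and $\mathcal B=\{|t|\le w,\ u\in I,\ \|\mathbf z\|\le1/8\}$.

   (a) Call a dyadic subinterval of $I$ *full* if each of its $2q$ equal pieces contains the $u$-coordinate of an observation in $\mathcal B$.

   (b) For $u\in I$, take the shortest full interval containing $u$. From each odd-numbered piece, select the observation in $\mathcal B$ with the smallest label $i$.

   (c) Let $\widehat\ell(u)$ be the value at $u$ of the polynomial of degree less than $q$ through these $q$ points $(u_i,Y_i)$. If there is no such interval, put $\widehat\ell(u)=0$.

4. Solve (2.1) over $\mathbf x_i\in\mathcal B$, with $\mathbf v=(1,u,\mathbf z^{\rm T})^{\rm T}$ and $\widehat\varepsilon_i=Y_i-\widehat\ell(u_i)$. Write the solution as $(\widehat{\boldsymbol\psi}_1,\widehat\psi_2)$, with $\widehat\psi_2$ scalar. Let $\widehat{\boldsymbol\eta}=(\widehat{\boldsymbol\beta},\widehat\mu)$, $\|\widehat{\boldsymbol\beta}\|=1$, describe the hyperplane $t+w\widehat{\boldsymbol\psi}_1^{\rm T}\mathbf v/(2\widehat\psi_2)=0$.

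5. Project $\widehat\ell$ in $L^2(I)$ onto the functions with difference quotients in $[1/(2L),2L]$. Extend the projection $\bar\ell$ continuously to $\mathbb R$ with slope one. With $\mathcal A=\{\mathbf x\in\mathbb B:|u|\le\gamma/10\}$, let $\widehat\lambda$ solve
$$\sum_{\mathbf x_i\in\mathcal A}t_i\{Y_i-\bar\ell(u_i+\lambda t_i)\}=0, \tag{2.2}$$
and put $\widehat m(\mathbf x)=\bar\ell(u+\widehat\lambda t)$.

Let $\Theta$ be the parameter set defined in Appendix A. Since $\boldsymbol\eta_0$ is identified only up to sign, we measure errors by $d(\mathbf a,\mathbf b)=\min(\|\mathbf a-\mathbf b\|,\|\mathbf a+\mathbf b\|)$. We call $\rho_n$ the *minimax rate* if the following two statements hold.

- Some estimator has error $O_p(\rho_n)$ uniformly over $\Theta$.
- For some $c>0$ and all large $n$, every estimator has error at least $c\rho_n$, with probability at least $1/4$, at some point of $\Theta$.

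**Theorem 1.** *Assume (1.1) and conditions (C1)–(C5), and let $A$ be a sufficiently large constant depending only on $(p,s,L,\gamma)$. Then, uniformly over $\Theta$,*
$$d(\widehat{\boldsymbol\eta},\boldsymbol\eta_0)=O_p\big[\{(\nu+r_n)/n\}^{1/2}\big],$$
*and this is the minimax rate for $\boldsymbol\beta_0$. The lower bound holds even if $\boldsymbol\alpha_0$, $\mu_0$, $\tau$, and the design density are fixed at their values at an interior point of $\Theta$, and $(\boldsymbol\beta_0,\ell)$ is confined to any fixed neighborhood of its value there, in the Euclidean and $C^s$ norms.*

The next theorem gives the benchmark for the adaptive property.

**Theorem 2.** *Assume (1.1) and conditions (C1)–(C5). If $m$ is known, the minimax rate for $\boldsymbol\beta_0$ is $\{(\nu+n^{-1})/n\}^{1/2}$.*

Since $nr_n\to\infty$, the two rates have the same order if and only if $r_n=O(\nu)$.

The last theorem concerns the mean on the band
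$$D=\{\mathbf x\in\mathbb B:|\boldsymbol\alpha_0^{\rm T}(\mathbf x-\mu_0\boldsymbol\beta_0)|\le\gamma/16\}.$$

**Theorem 3.** *Under the assumptions of Theorem 1, $\|\widehat m-m\|_{L^2(D)}=O_p(n^{-1/2}+\nu)$ uniformly over $\Theta$. If $\nu\le n^{-1/2}$, the minimax rate for $m$ in $L^2(D)$ is $n^{-1/2}$.*

**Remark 1.** Every level set of the mean in $D$ passes through the low-noise slab, so the link can be learned there. The noisy observations are needed only for the scalar $\lambda$, which fixes the angle at which the level sets leave the slab.

## 3. An Example

In Case 1 of the simulations of Zhu, Dong, and Li (2013), the predictor is normal with $p=8$, and the mean link is $5u$ or $2e^u$. The variance is $0.25(\boldsymbol\beta_0^{\rm T}\mathbf x+2)^2$, and the sine of the angle between the indices is about $0.93$. Divide $\mathbf x$ by any fixed $R\ge4$ and normalize $\boldsymbol\beta_0$. The model is then an interior point of $\Theta$ with $\nu=0$ and $\gamma=0.9$, for every $s\ge1$ and sufficiently large $L$.

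Their smoothness condition on the mean corresponds to $s=4$. Over a small $C^4$ neighborhood of this model, the minimax rate for $\boldsymbol\beta_0$ is $n^{-9/10}$, whereas it is $n^{-1}$ with the mean known. For large $R$, the band $D$ covers any given bounded set in the original units. The mean can therefore be estimated on any such set at rate $n^{-1/2}$, in place of the usual $n^{-4/9}$.

This does not contradict their theorems, which exclude a vanishing variance. Nor does it conflict with their simulations, which compare each estimating equation with its own known-mean version. Our comparison is between the best procedures in the two problems.

## 4. Discussion

Under our conditions, the adaptive property holds at the level of rates down to a minimum standard deviation of order $n^{-s/(s+1)}$, and fails below it. The upper and lower bounds match without logarithmic factors.

The procedure is designed to establish these rates. It uses $s$, $\nu$, $L$, and $\gamma$, and its first two steps search over nets, so a practical version needs further work. We have not determined limit distributions or sharp constants. Parallel indices, zeros of other orders, and the range $\nu>n^{-2/5}$ are not covered.

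## Appendix: Technical Conditions and Proofs

### Appendix A: Some technical conditions

Fix $p\ge2$, $s\ge1$, $L\ge3$, and $0<\gamma<1$. The $C^s$ norm is the sum of the supremum norms of the derivatives of orders $0,\ldots,q-1$ and the $(s-q+1)$-Hölder constant of the last of them. The set $\Theta$ consists of all $(\boldsymbol\alpha_0,\boldsymbol\eta_0,\ell,\tau,f)$ satisfying (C1)–(C4).

(C1) $\|\boldsymbol\alpha_0\|=1$, $\boldsymbol\eta_0\in\mathcal E$, and $\sin\angle(\boldsymbol\alpha_0,\boldsymbol\beta_0)\ge\gamma$.

(C2) The density of $\mathbf x$ satisfies $f(\mathbf x)\le L(1+\|\mathbf x\|)^{-p-3}$. On $\mathbb B$ it is $L$-Lipschitz and at least $1/L$.

(C3) $\tau(0)=0$, $|\tau(t)|\ge|t|/L$, $|\tau'|\le L$, and $|\tau''|\le L$.

(C4) On $[-1,1]$, $\|\ell\|_{C^s}\le L$ and all difference quotients of $\ell$ are at least $1/L$.

(C5) $0\le\nu\le n^{-2/5}$. The set $\Theta$ has an *interior point*, meaning one that satisfies (C1)–(C4) with a smaller $L$ and a larger $\gamma$.

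Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. Upper bounds in probability are uniform over $\Theta$. We write $N=nw$. For the $w$ of Section 2.2, (C5) and $r_n\le n^{-1/2}$ give

$$N\ge Ak/2,\qquad N^{-s}\le w,\qquad w+\kappa\le CN^{-1/2}. \tag{A.1}$$

### Appendix B: Proofs of Theorems 1, 2, and 3

**Proof of Theorem 1.** *Upper bound.* Condition on the first three parts of the sample. Write $\Delta(t,\mathbf v)=m(\mathbf x)-\widehat\ell(u)$, so that $\widehat\varepsilon=\Delta+\sigma\epsilon$. By Lemmas 1 and 2 in Appendix C, together with (C.1) and (A.1), the following hold with probability arbitrarily close to one when $C$ is large:

$$
\begin{gathered}
\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta_0\|\le Cw,\qquad \sin\angle(\widetilde{\boldsymbol\alpha},\widetilde{\boldsymbol\beta})\ge\gamma/2,\\
\sup_{\mathcal B}|\Delta(t,\mathbf v)-\Delta(0,\mathbf v)|\le CwN^{-1/2},\qquad \int\Delta^4(0,\mathbf v)\,du\,d\mathbf z\le Cw^4 .
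\end{gathered}\tag{B.1}
$$

The integral is over the cross-section of $\mathcal B$. The analysis of Step 4 uses only (B.1), the model conditions, $\nu\le w\le CN^{-1/2}$, and $N\to\infty$.

By the angle bound, the affine map $\mathbf x\mapsto(t,u,\mathbf z)$ and its inverse have bounded coefficients. On $\mathcal B$ we have $\|\mathbf x\|\le1/2+1/4+1/8+o(1)$, so $\mathcal B\subset\mathbb B$. We may write
$$t_0=\lambda_0t+w\boldsymbol\delta^{\rm T}\mathbf v,\qquad|\lambda_0-1|\le Cw,\quad\|\boldsymbol\delta\|\le C .$$
Put $\rho=\tau'(0)^2\ge L^{-2}$. On $\mathcal B$, (C3) gives $\tau^2(t_0)/w^2=\rho(T+\boldsymbol\delta^{\rm T}\mathbf v)^2+O(w)$. Hence
$$E(\widehat\varepsilon^{\,2}/w^2\mid\mathbf x)=\mathbf Z^{\rm T}\boldsymbol\psi_0+G(\mathbf v)+e(\mathbf x),\qquad\boldsymbol\psi_0=(2\rho\boldsymbol\delta^{\rm T},\rho)^{\rm T},$$
where
$$G(\mathbf v)=\frac{\Delta^2(0,\mathbf v)+\nu^2}{w^2}+\rho(\boldsymbol\delta^{\rm T}\mathbf v)^2+\frac\rho3,\qquad|e(\mathbf x)|\le CN^{-1/2}\Big\{1+\frac{|\Delta(0,\mathbf v)|}w\Big\}.$$

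Let $\mathbf W=w^{-1}1(\mathbf x\in\mathcal B)\mathbf Z(\widehat\varepsilon^{\,2}/w^2-\mathbf Z^{\rm T}\boldsymbol\psi_0)$. For fixed $\mathbf v$, $\int_{-1}^1\mathbf Z\,dT=\mathbf 0$, and $f$ varies by at most $Cw$ across the slab. So $G$ contributes $O(w)$ to $E\mathbf W$, while $e$ contributes $O(N^{-1/2})$. Also $E\|\mathbf W\|^2\le C/w$ by (B.1). The sample mean of $\mathbf W$ is therefore $O_p(N^{-1/2})$.

The sample mean of $w^{-1}1(\mathbf x\in\mathcal B)\mathbf Z\mathbf Z^{\rm T}$ is within $O_p(N^{-1/2})$ of its expectation. That expectation has smallest eigenvalue at least $c$, because $f\ge1/L$ and the entries of $\mathbf Z$ are linearly independent polynomials in $(T,u,\mathbf z)$ on a fixed domain. Thus $\widehat{\boldsymbol\psi}-\boldsymbol\psi_0=O_p(N^{-1/2})$, and $\widehat{\boldsymbol\delta}=\widehat{\boldsymbol\psi}_1/(2\widehat\psi_2)=\boldsymbol\delta+O_p(N^{-1/2})$. The affine function
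$$t+w\widehat{\boldsymbol\delta}^{\rm T}\mathbf v-t_0/\lambda_0=w(\widehat{\boldsymbol\delta}-\boldsymbol\delta/\lambda_0)^{\rm T}\mathbf v$$
then has coefficients $O_p(wN^{-1/2})$. Normalizing gives $d(\widehat{\boldsymbol\eta},\boldsymbol\eta_0)=O_p\{(w/n)^{1/2}\}$.

*Lower bound.* Fix an interior point and a unit vector $\mathbf e\perp\boldsymbol\beta_0$. For small $\vartheta\ge0$, put $\boldsymbol\beta_\vartheta=\boldsymbol\beta_0\cos\vartheta+\mathbf e\sin\vartheta$. Write $U_i=\boldsymbol\alpha_0^{\rm T}\mathbf x_i$, $t_i=\boldsymbol\beta_\vartheta^{\rm T}\mathbf x_i-\mu_0$, and $\sigma_i=\{\nu^2+\tau^2(t_i)\}^{1/2}$. Assume for now that $\nu>0$. With a dot denoting $\partial/\partial\vartheta$,
$$|\dot\sigma_i|\le L\|\mathbf x_i\|,\qquad\sigma_i^2\ge(\nu^2+t_i^2)/L^2. \tag{B.2}$$
Integrating out the other $p-2$ coordinates and using (C1) and (C2), we have, for every $F\ge0$,
$$E\{(1+\|\mathbf x_i\|^2)F(U_i,t_i)\}\le C\iint F(u,t)(1+|u|)^{-3}\,du\,dt. \tag{B.3}$$

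Let $0\le\phi\le1$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Replace $\ell$ by $\ell+\zeta$, where
$$\zeta(u)=\sum_{j\ge0}h_j\sum_{l\in\mathbb Z}\xi_{jl}\,\phi(2^jku-l),\qquad h_j=\omega2^{-j}(2^jk)^{-s}.$$
The $\xi_{jl}$ are independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Level $j$ has $C^s$ norm at most $C\omega2^{-j}$. So, for a small constant $\omega$, every realization satisfies (C4) and lies in the prescribed neighborhood.

Let $P_\vartheta$ be the law of the sample after averaging over $\boldsymbol\xi$. Let $\mathcal I(\vartheta)$ be its Fisher information given the design. We bound $\mathcal I$ by integration by parts in the latent variables, an idea familiar from the van Trees inequality (Gill and Levit (1995)) and from Gobet (2001).

Given the design, $\mathbf Y=\mathbf m+\boldsymbol\Phi\boldsymbol\xi+{\rm diag}(\sigma_i)\boldsymbol\epsilon$, where $\mathbf m$ and $\boldsymbol\Phi$ do not depend on $\vartheta$. Suppose that, for each $i$, a finitely supported $\mathbf a_i$ and a vector $\mathbf b_i\in\mathbb R^n$ satisfy
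$$\boldsymbol\Phi\mathbf a_i+{\rm diag}(\sigma_1,\ldots,\sigma_n)\mathbf b_i=\mathbf e_i, \tag{B.4}$$
where $\mathbf e_i$ is the $i$th coordinate vector. For smooth compactly supported $F$,
$$\frac{d}{d\vartheta}EF(\mathbf Y)=\sum_i\dot\sigma_iE\{\epsilon_i\,\partial_iF(\mathbf Y)\}.$$
By (B.4), $\partial_iF(\mathbf Y)$ is the derivative of $F(\mathbf Y)$ with respect to $(\boldsymbol\xi,\boldsymbol\epsilon)$ in the direction $(\mathbf a_i,\mathbf b_i)$. The prior density vanishes at $\pm1$, so integration by parts turns the right side into $E\{F(\mathbf Y)V\}$, with
$$V=\sum_i\dot\sigma_i\epsilon_i\,\mathbf a_i^{\rm T}\boldsymbol\chi+\sum_i\dot\sigma_i(\epsilon_i\,\mathbf b_i^{\rm T}\boldsymbol\epsilon-b_{ii}).$$
Here the $\chi_{jl}=\pi\tan(\pi\xi_{jl}/2)$ are independent, with mean zero and variance $\pi^2$.

The score is thus $E(V\mid\mathbf Y)$. The two sums in $V$ are uncorrelated. The first has variance $\pi^2\sum\dot\sigma_i^2\|\mathbf a_i\|^2$. The second is a centered normal quadratic form, with variance at most $2\sum\dot\sigma_i^2\|\mathbf b_i\|^2$. Therefore
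$$\mathcal I(\vartheta)\le10\sum_i\dot\sigma_i^2(\|\mathbf a_i\|^2+\|\mathbf b_i\|^2). \tag{B.5}$$

One solution of (B.4) is $\mathbf a_i=\mathbf 0$, $\mathbf b_i=\mathbf e_i/\sigma_i$. Each level $j$ gives another. Choose $l$ with $|2^jkU_i-l|\le1/2$, and let $\mathbf a_i$ have the single nonzero entry $1/h_j$ at $(j,l)$. Put $b_{ii}=0$ and $b_{ii'}=-\phi(2^jkU_{i'}-l)/\sigma_{i'}$ for $i'\ne i$. Taking the best solution for each $i$ gives
$$\mathcal I(\vartheta)\le C\sum_i\|\mathbf x_i\|^2\min\{\sigma_i^{-2},\Lambda_i^2(U_i)\},$$
where
$$\Lambda_i^2(u)=\inf_{j\ge0}\Big\{h_j^{-2}+\sum_{i'\ne i}\sigma_{i'}^{-2}\,1(|U_{i'}-u|\le2^{1-j}/k)\Big\}.$$

If nonnegative numbers $y_{i'}$ have sum greater than one, then $\sum\min(1,y_{i'})\ge1$. Markov's inequality, (B.2), and (B.3) thus give
$$Pr\{\Lambda_i(u)>2/h_j\}\le nE\big\{\min(1,h_j^2/\sigma_1^2)\,1(|U_1-u|\le2^{1-j}/k)\big\}\le Cnh_j2^{-j}/k .$$
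Since $h_j/h_{j+1}=2^{s+1}$, it follows that, uniformly in $u$,
$$E\Lambda_i(u)\le\frac2{h_0}+\sum_{j\ge0}\frac2{h_{j+1}}Pr\{\Lambda_i(u)>2/h_j\}\le C(k^s+n/k)\le C/r_n .$$

The function $\Lambda_i(\cdot)$ is independent of $\mathbf x_i$, and $\int\min\{L^2/(\nu^2+t^2),\Lambda^2\}\,dt\le C\min(\nu^{-1},\Lambda)$. A second use of (B.3) yields $E\mathcal I(\vartheta)\le Cn/(\nu+r_n)$. The squared Hellinger distance therefore satisfies
$$H^2(P_0,P_\delta)\le\frac\delta4\int_0^\delta E\mathcal I(\vartheta)\,d\vartheta\le\frac{Cn\delta^2}{\nu+r_n}.$$
This extends to $\nu=0$ by Fatou's lemma. Indeed, almost surely no $t_i$ vanishes at $\vartheta=0$ or $\vartheta=\delta$, so both densities converge pointwise as $\nu\downarrow0$.

Take $\delta=c\{(\nu+r_n)/n\}^{1/2}$ with $c$ small. The total variation distance is then at most $1/2$, while $d(\boldsymbol\beta_0,\boldsymbol\beta_\delta)>\delta/2$. Any estimator has error at least $\delta/4$ with probability at least $1/4$ under one of the two mixtures, and hence under one of its components. ∎

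**Proof of Theorem 2.** In this proof $w=\nu+1/n$ and $N=nw\ge1$. The errors $\varepsilon_i=Y_i-m(\mathbf x_i)$ are observed.

*Upper bound.* Using half of the sample, let $\widetilde{\boldsymbol\eta}$ minimize over $\mathcal E$
$$Q(\boldsymbol\eta)=\frac1{nw^3}\sum_{\mathbf x_i\in\mathbb B}\varepsilon_i^2\{1+|t_{\boldsymbol\eta}(\mathbf x_i)|/w\}^{-4}.$$
Since $\sigma\le L(w+|t_0|)$, we have $EQ(\boldsymbol\eta_0)\le C$.

Let $\boldsymbol\eta=(\mathbf b,\mu)$ satisfy $Kw\le d(\boldsymbol\eta,\boldsymbol\eta_0)\le2Kw$ with $K$ large, and choose its sign so that $\mathbf b^{\rm T}\boldsymbol\beta_0\ge0$. On the disc $\{\mu\mathbf b+\mathbf y:\mathbf y\perp\mathbf b,\ \|\mathbf y\|\le1/4\}$ we have $t_0=g_0+\mathbf g^{\rm T}\mathbf y$. Here $g_0=\mu\mathbf b^{\rm T}\boldsymbol\beta_0-\mu_0$, and $\mathbf g$ is the component of $\boldsymbol\beta_0$ perpendicular to $\mathbf b$. Since $\|\mathbf b-\boldsymbol\beta_0\|\le\sqrt2\|\mathbf g\|$ and $|\mu-\mu_0|\le|g_0|+\|\mathbf g\|$, a fixed fraction of the disc has
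$$|t_0|\ge|g_0|+\|\mathbf g\|/8\ge cKw .$$

Thickening this part of the disc shows that $\{\mathbf x\in\mathbb B:|t_{\boldsymbol\eta}|\le K^{1/4}w,\ |t_0|\ge cKw\}$ has volume at least $cK^{1/4}w$. By Chernoff's inequality, it contains at least $cNK^{1/4}$ observations with $|\epsilon_i|\ge1$, except with probability $\exp(-cK^{1/4})$. Each contributes at least $cK/N$ to $Q(\boldsymbol\eta)$, so that $Q(\boldsymbol\eta)\ge cK^{5/4}$.

The set of such $\boldsymbol\eta$ has a $w$-net of size at most $CK^{p+1}$. Moving $\boldsymbol\eta$ by $w$ changes $Q$ by a factor of at most $81$. Summing over $K=2^jK_0$, $j\ge0$, gives
$$Pr\{d(\widetilde{\boldsymbol\eta},\boldsymbol\eta_0)\ge K_0w\}\le CK_0^{-5/4}+C\sum_KK^{p+1}\exp(-cK^{1/4}).$$
Hence $d(\widetilde{\boldsymbol\eta},\boldsymbol\eta_0)=O_p(w)$.

Now apply Step 4 to the other half of the sample, with the true errors and any unit vector $\widetilde{\boldsymbol\alpha}\perp\widetilde{\boldsymbol\beta}$. Accept its output if it is within $d$-distance $wN^{1/2}$ of $\widetilde{\boldsymbol\eta}$, and otherwise keep $\widetilde{\boldsymbol\eta}$. It suffices to consider subsequences along which $N$ is bounded or tends to infinity. In the first case the error is $O_p(w)=O_p\{(w/n)^{1/2}\}$. In the second, (B.1) holds with $\Delta=0$, so Step 4 has error $O_p\{(w/n)^{1/2}\}$ and is accepted with probability tending to one.

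*Lower bound.* Use the path $\boldsymbol\beta_\vartheta$ above, with $\ell$ fixed. Centered normal laws with standard deviations $\sigma$ and $\sigma'$ have squared Hellinger distance at most $2(\sigma-\sigma')^2/(\sigma^2+\sigma'^2)$. By (B.2) and (B.3),
$$H^2(P_0,P_\delta)\le Cn\int\min\Big(1,\frac{\delta^2}{\nu^2+t^2}\Big)dt\le\frac{Cn\delta^2}{\nu+\delta}.$$
For $\delta=\omega(w/n)^{1/2}$ with $\omega\le1$, we have $\nu+\delta\ge\omega w$, so the right side is at most $C\omega$. Take $\omega$ small and conclude as before. ∎

**Proof of Theorem 3.** Work on the event of Lemma 1, with the notation of (C.1), and put $\lambda_*=\lambda_2/\lambda_1=O(\kappa)$. Then $D\subset\mathcal A$. On $\mathcal A$ we have $u+\lambda_*t\in I$ and
$$m(\mathbf x)=\ell_*(u+\lambda_*t)+O(w).$$
The closed convex set in Step 5 contains $\ell_*$. So Lemma 2 gives $\|\bar\ell-\ell_*\|_{L^2(I)}\le\|\widehat\ell-\ell_*\|_{L^2(I)}=O_p(w)$. A change of coordinates then yields
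$$\|\bar\ell(u+\lambda_*t)-m\|_{L^2(\mathcal A)}=O_p(w). \tag{B.6}$$

Let $\Psi(\lambda)$ be the left side of (2.2) divided by $n$. It is continuous, and its difference quotients are at most $-(2Ln)^{-1}\sum_{\mathbf x_i\in\mathcal A}t_i^2$. This is below $-c$ with probability tending to one. Part 4 of the sample is independent of $\bar\ell$, so (B.6) gives $\Psi(\lambda_*)=O_p(n^{-1/2}+w)$. Hence $\widehat\lambda-\lambda_*=O_p(n^{-1/2}+w)$. The upper bound follows from (B.6), the Lipschitz property of $\bar\ell$, and $r_n\le n^{-1/2}$.

For the lower bound, take an interior point and replace its link by $\ell(u)=u$. For small $\lambda$, the affine mean $m+\lambda t_0$ also belongs to the model. By (C3), the Kullback–Leibler divergence between the two sample laws is at most $nL^2\lambda^2/2$. Both bands $D$ contain the ball of radius $\gamma/16$ about $\mu_0\boldsymbol\beta_0$, on which the two means are at $L^2$ distance $c|\lambda|$. Taking $\lambda$ to be a small multiple of $n^{-1/2}$ completes the proof. ∎

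### Appendix C: Some preliminary results

We analyze Steps 1–3. Replacing $\{\boldsymbol\eta_0,\tau(t)\}$ by $\{-\boldsymbol\eta_0,\tau(-t)\}$ does not change the model, so we take $\widetilde{\boldsymbol\beta}^{\rm T}\boldsymbol\beta_0\ge0$.

**Lemma 1.** *If $A$ is large enough then, with probability tending to one,*
$$\|\widetilde{\boldsymbol\eta}-\boldsymbol\eta_0\|\le Cw,\qquad\|\widetilde{\boldsymbol\alpha}-\boldsymbol\alpha_0\|\le2\kappa,$$
*and $|\boldsymbol\alpha_0^{\rm T}\mathbf e|\le Cw$ for every unit vector $\mathbf e$ perpendicular to $\widetilde{\boldsymbol\alpha}$ and $\widetilde{\boldsymbol\beta}$.*

**Proof.** The net in Step 1 has logarithmic size at most $Cn^{1/3}$. For $F$ in the net, put $W=1(\mathbf x\in\mathbb B)\{(Y-F)^2-(Y-m)^2\}$. Then $EW=\int_{\mathbb B}(F-m)^2f$, and $E|W|^j\le j!\,C^jEW$ for $j\ge2$. Apply Bernstein's inequality and a union bound. With probability tending to one, the sample mean of $W$ is within $EW/2+Cn^{-2/3}$ of $EW$ for every $F$ in the net. The fitted function $F^{(0)}$ therefore satisfies $\|F^{(0)}-m\|_{L^2(\mathbb B)}\le Cn^{-1/3}$.

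In the direction of $\boldsymbol\alpha_0-\boldsymbol\alpha^{(0)}$, the function $m$ increases and $F^{(0)}$ decreases, each at rate at least $\|\boldsymbol\alpha_0-\boldsymbol\alpha^{(0)}\|/(2L)$. Comparing points at distance $1/2$ in this direction gives $\|\boldsymbol\alpha^{(0)}-\boldsymbol\alpha_0\|\le Cn^{-1/3}$. This proves the bound on $\widetilde{\boldsymbol\alpha}$. It also shows that the net point nearest to $\boldsymbol\alpha_0$ is admissible in Step 2.

Until $A$ is fixed below, constants do not depend on it. By Chernoff's inequality, with probability tending to one every slab in the net contains at least $cN$ observations. Take the net points nearest to $\boldsymbol\eta_0$ and $\boldsymbol\alpha_0$, and let $g$ be a piecewise Taylor approximation to $\ell$. On that slab, $|m-g(\mathbf a^{\rm T}\mathbf x)|\le C(k^{-s}+n^{-2})\le Cw$ and $\sigma\le Cw$. So the minimum in Step 2 is at most $C_0w^2$ with probability tending to one, for a constant $C_0$.

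Fix a small $\omega>0$ and put $M=(C_0/\omega)^{1/2}$. For fixed $(\boldsymbol\eta,\mathbf a)$, consider the sets $\{(\mathbf x,y):|y-g(\mathbf a^{\rm T}\mathbf x)|>Mw\}$, $g\in\mathcal G$. Each is a union of two half-spaces in a feature space of dimension $qk+1$, so their Vapnik–Chervonenkis dimension is at most $V_0=Ck$.

Given that $n'$ observations fall in $S_{\boldsymbol\eta}$, they are a random sample from the conditional law. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi (1996, Chaps. 12–13)), the empirical and true probabilities of all these sets agree to within $\omega$, except with probability
$$8(en'/V_0)^{V_0}\exp(-n'\omega^2/32).$$
Since $n'\ge cAk$, this is at most $8\exp(-n'\omega^2/64)$ when $A$ is large enough, given $\omega$. The nets have polynomial size, so the agreement holds for all $(\boldsymbol\eta,\mathbf a)$ with probability tending to one.

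At the minimizer, at most a fraction $\omega$ of the absolute residuals exceed $Mw$. The corresponding true conditional probability is thus at most $2\omega$. Let
$$\mathcal N=\{\mathbf x\in S_{\widetilde{\boldsymbol\eta}}:\ \sigma(\boldsymbol\beta_0^{\rm T}\mathbf x)>Mw\ \text{ or }\ |m(\mathbf x)-\widetilde g(\widetilde{\boldsymbol\alpha}^{\rm T}\mathbf x)|>Mw\}.$$
At a point of $\mathcal N$, the absolute residual exceeds $Mw$ with probability at least $Pr(|\epsilon|>1)>0.3$. By (C2), $\mathcal N$ has volume at most $C\omega w$.

Consider the cylinder $\mathcal C=\{(\widetilde\mu+t)\widetilde{\boldsymbol\beta}+\mathbf y:|t|\le w,\ \mathbf y\perp\widetilde{\boldsymbol\beta},\ \|\mathbf y\|\le1/8\}$, which has volume $cw$. Fix $\omega$ so that this exceeds twice the volume bound for $\mathcal N$, and then fix $A$. For any unit vector $\mathbf e\perp\widetilde{\boldsymbol\beta}$, both $\mathcal C$ and $\mathcal C+\mathbf e/8$ lie in the slab. So there is an $\mathbf x\in\mathcal C$ such that neither $\mathbf x$ nor $\mathbf x+\mathbf e/8$ is in $\mathcal N$.

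By (C3), $|t_0|\le LMw$ at both points, so $|\boldsymbol\beta_0^{\rm T}\mathbf e|\le16LMw$. As $\mathbf e$ is arbitrary, $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|\le Cw$. Comparing $t_0(\mathbf x)$ with $t_{\widetilde{\boldsymbol\eta}}(\mathbf x)$ then gives $|\widetilde\mu-\mu_0|\le Cw$. If also $\mathbf e\perp\widetilde{\boldsymbol\alpha}$, the fitted mean is the same at the two points. The values of $m$ then differ by at most $2Mw$, and (C4) gives $|\boldsymbol\alpha_0^{\rm T}\mathbf e|\le16LMw$. ∎

On the event of Lemma 1, $\sin\angle(\widetilde{\boldsymbol\alpha},\widetilde{\boldsymbol\beta})\ge\gamma/2$. With $u_0=\widetilde\mu\boldsymbol\alpha_0^{\rm T}\widetilde{\boldsymbol\beta}$, we can write
$$\boldsymbol\alpha_0^{\rm T}\mathbf x=u_0+\lambda_1u+\lambda_2t+\boldsymbol\lambda_3^{\rm T}\mathbf z,\qquad|\lambda_1-1|+|\lambda_2|\le C\kappa,\quad\|\boldsymbol\lambda_3\|\le Cw. \tag{C.1}$$
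Put $\ell_*(u)=\ell(u_0+\lambda_1u)$ for $u\in I$. On $\mathcal B$ we then have $|m-\ell_*(u)|\le Cw$ and $\sigma\le Cw$.

**Lemma 2.** *On the event of Lemma 1, and conditionally on the first two parts of the sample, $\sup_{u\in I}E\{\widehat\ell(u)-\ell_*(u)\}^4\le Cw^4$.*

**Proof.** Fix $u$, and let $J$ be the length of the interval chosen in Step 3, with $J=1$ if there is none. For $h=2^{-j}\gamma/4$, the event $J>h$ requires an empty piece in the dyadic interval of length $h$ containing $u$. So $Pr(J>h)\le2q\exp(-cNh)$. By (A.1), $EJ^{4s}\le CN^{-4s}\le Cw^4$.

The interpolation nodes are at least $J/(2q)$ apart, so the Lagrange weights at $u$ are bounded by $(2q)^{q-1}$. The interpolant reproduces the Taylor polynomial of $\ell_*$ of degree $q-1$. Hence
$$|\widehat\ell(u)-\ell_*(u)|\le C\big(J^s+w+w\max|\epsilon_i|\big),$$
where the maximum is over the selected observations and is zero if there are none. At most $q$ are selected, and the selection depends only on the design. The maximum thus has a bounded fourth moment, and the lemma follows. ∎

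## References

Baby, D., Das, A., Nagaraj, D. and Netrapalli, P. (2023). Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*. arXiv:2306.14288.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41**, 1542-1568.

Fan, J. and Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645-660.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7**, 899-912.

Hall, P. and Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. Roy. Statist. Soc. Ser. B* **51**, 3-14.

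Lian, H., Liang, H. and Carroll, R. J. (2015). Variance function partially linear single-index models. *J. Roy. Statist. Soc. Ser. B* **77**, 171-194.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.* **42**, 382-412.

Ma, Y. and Zhu, L. (2019). Semiparametric estimation and inference of variance function with large dimensional covariates. *Statist. Sinica* **29**, 567-588.

Na, S. and Kolar, M. (2021). High-dimensional index volatility models via Stein's identity. *Bernoulli* **27**, 794-817.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

Wang, L., Brown, L. D., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

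Zhu, L., Dong, Y. and Li, R. (2013). Semiparametric estimation of conditional heteroscedasticity via single-index modeling. *Statist. Sinica* **23**, 1235-1255.

Zhu, L. P. and Zhu, L. X. (2009). Dimension reduction for conditional variance in regressions. *Statist. Sinica* **19**, 869-883.
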